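# Collective rhythms in mixed-feedback networks: uniform onset and, under diagonal semistability, almost-global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juarez-Alvarez and Franci showed that a fast-slow mixed-feedback network with a strictly leading adjacency eigenvalue starts to oscillate through a Hopf bifurcation. Their result is local, on neighborhoods that depend on the timescale ratio $\varepsilon$. We strengthen it for smooth odd sigmoids and small $\varepsilon$. If an explicit cubic coefficient is positive, we determine the dynamics on a ball and a parameter window that do not depend on $\varepsilon$. For a real leading eigenvalue this window reaches from the Hopf bifurcation to relaxation oscillations. Under a diagonal semistability condition, satisfied by nonnegative, structurally balanced and normal adjacency matrices, the result is global. The origin attracts all solutions up to the threshold, and in the window beyond it one limit cycle attracts almost all solutions. As an application, with at most one auxiliary node and unconstrained topology, any profile of nonzero relative amplitudes and phases, with any period, is realized exactly by an almost globally attracting cycle of small amplitude.

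## I. Introduction

Fast positive and slow negative feedback together produce oscillations that are robust and easy to tune [3]. In [1], Juarez-Alvarez and Franci ask how to interconnect such systems so that almost all solutions converge to one limit cycle with prescribed amplitudes and phases. Their main theorems locate a Hopf bifurcation whose pattern is the leading eigenvector of the adjacency matrix. They prove that it is supercritical when the entries of this eigenvector have equal moduli. Global convergence and constrained topologies are left open. For excitatory networks the global question was already raised in [2].

A Hopf theorem also gives no control on how its range of validity depends on $\varepsilon$. This matters here. Some noncritical eigenvalues are $O(\varepsilon)$, and for a real leading eigenvalue the critical pair itself becomes real at distance $O(\sqrt\varepsilon)$ from the threshold.

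The closest global result is due to Stan and Sepulchre [4]. They use passivity to prove global stability at a Hopf point, and deduce almost-global convergence for nearby parameters. We follow this two-step plan. Their window, however, is obtained for a fixed system, and our model is singular as $\varepsilon\to0$. Diagonal Lyapunov inequalities are a classical tool for neural networks without slow feedback, where they give convergence to equilibrium [5], [6]. Other related works add adaptive controllers to the present model [7], prove almost semiglobal synchrony of weakly coupled spiking neurons [8], or analyze a symmetric cusp in two coupled FitzHugh–Nagumo units [9].

Our first contribution is a bifurcation theorem that is uniform in $\varepsilon$ (Theorem 1). It assumes a smooth odd sigmoid, the dominance condition of [1], and supercriticality. Its proof compares solutions along rays, an idea that goes back to Massera's theorem on planar Liénard equations [10], [11]. We extend this comparison to any number of additional slow variables, with estimates that hold from harmonic to relaxation oscillations.

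The second and main contribution is the global version (Theorem 2). It holds under a diagonal semistability condition, which also implies supercriticality. In particular, it answers the question of [2] for every strongly connected excitatory network, for small $\varepsilon$, up to a fixed distance beyond the threshold.

The third contribution concerns design with almost-global convergence at small amplitude. We characterize the digraphs on which amplitudes can be assigned (Theorem 3). Using at most one auxiliary node, we also assign amplitudes, phases and period exactly (Theorem 4).

Sections II–V give the notation, the model, the problem and the assumptions. Sections VI and VII state the lemmata. Section VIII contains the main theorems, Section IX the designs, and Section X a discussion. The longer proofs are in the appendices.

## II. Mathematical preliminaries

A simple eigenvalue $\mu$ of a real matrix is *strictly leading* if every eigenvalue other than $\mu,\bar\mu$ has smaller real part. The digraph of a matrix $A$ has an edge from $k$ to $j$ when $A_{jk}\ne0$. *Components* are strongly connected components, and $A_{\mathcal C}$ is the principal submatrix on a component $\mathcal C$. A *root* is a node from which every node can be reached.

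**Definition 1.** A real matrix $L$ is *diagonally semistable on components* if, for each component $\mathcal C$, there is a positive diagonal matrix $D$ with $DL_{\mathcal C}+L_{\mathcal C}^\top D\preceq0$.

The letters $c,C$ denote positive constants that depend only on the sigmoid and on a fixed reference matrix $B_0$. The same holds for the constants in $O(\cdot)$ and in $f\asymp g$, which means $cg\le f\le Cg$. **None of them depends on $\varepsilon$.** We write $O_k$ for an odd function whose derivatives of order less than $k$ vanish at the origin, with derivatives locally bounded uniformly in the parameters.

## III. The network model

The model of [1] is
$$\dot x=-x-y+S(Bx),\qquad \dot y=\varepsilon(x-y),\qquad B=\alpha I+\beta A, \tag{1}$$
with $x,y\in\mathbb R^N$ and $S$ applied entrywise. Throughout, $S$ is smooth, bounded and odd, with $0<S'(s)<S'(0)=1$ for $s\neq0$ and $S'''(0)<0$. An example is $\tanh$. This is somewhat more than is asked in [1], where $S$ is three times differentiable and locally odd.

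The function $R(s)=s-S(s)$ is odd and strictly increasing, and $R(s)=\gamma s^3+O(s^5)$ with $\gamma>0$.

By [1, Lemma 1], the eigenvalues $\lambda$ of the Jacobian at the origin are the solutions of
$$b=1+\lambda+\frac{\varepsilon}{\lambda+\varepsilon},\qquad b\text{ an eigenvalue of }B, \tag{2}$$
and the $x$-part of an eigenvector for $\lambda$ is an eigenvector of $B$ for $b$. In (2), $\operatorname{Re}\lambda\ge0$ implies $\operatorname{Re}b>1$. So the Jacobian is Hurwitz whenever all eigenvalues of $B$ have real part at most $1$.

## IV. Global rhythm control: problem and overview

Consider a cycle of period $T$ on which each $x_j$ has exactly two zeros per period, both simple. Let $\sigma_j$ be half the range of $x_j$, and let $t_j$ be its upward zero. The *relative rhythmic profile* of [1], referred to node 1, is the vector $\Pi$ with entries
$$\Pi_j=\frac{\sigma_j}{\sigma_1}\,e^{2\pi i(t_1-t_j)/T}.$$

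**Definition 2.** A limit cycle $\Gamma$ is an *almost-global rhythm* if it is exponentially orbitally stable, the origin is hyperbolic with a stable manifold of codimension two, and every solution outside that manifold converges to $\Gamma$.

Such a cycle is the only one, and it attracts Lebesgue almost every solution, with asymptotic phase. The direct problem is to recognize networks that have an almost-global rhythm. The inverse problem is to build one with a given profile.

We solve them in three steps. First, all solutions enter a small ball (Lemma 2). Second, a solution in this ball either tends to zero or settles in an annulus (Lemma 5). Third, solutions in the annulus rotate, and they approach each other when compared at equal angles (Lemmata 6 and 7).

## V. Two dominance assumptions

The first assumption is that of [1]. The second is its global counterpart.

**Assumption 1.** $A$ has a strictly leading eigenvalue $\mu_1$, with $\operatorname{Re}\mu_1>0$ and $\operatorname{Im}\mu_1\ge0$.

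**Assumption 2.** $A-\operatorname{Re}(\mu_1)I$ is diagonally semistable on components.

### A. Sufficient conditions for semistability

**Proposition 1.** Under Assumption 1, Assumption 2 holds if $A$ is normal, or has nonnegative off-diagonal entries, or has no cycles other than self-loops. It is preserved by real diagonal similarities, so it also holds for structurally balanced networks.

*Proof.* For normal $A$ take $D=I$ and pass to principal submatrices. Without cycles, each $A_{\mathcal C}$ is a single eigenvalue of $A$.

Suppose the off-diagonal entries are nonnegative. Let $\mu\le\operatorname{Re}\mu_1$ be the Perron eigenvalue of $A_{\mathcal C}$, with positive left and right eigenvectors $v,w$, and put $D=\operatorname{diag}(v_j/w_j)$. The symmetric matrix $DA_{\mathcal C}+A_{\mathcal C}^\top D-2\mu D$ has nonnegative off-diagonal entries and annihilates $w$. By the Perron–Frobenius theorem it is negative semidefinite.

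Finally, if $E$ is diagonal and invertible, replacing $A$ by $E^{-1}AE$ replaces $D$ by $E_{\mathcal C}DE_{\mathcal C}$. ∎

### B. Critical matrices

To treat $\alpha$, $\beta$ and perturbations of $A$ together, we take $B$ as the parameter. Call $B_0$ *critical* if it has a strictly leading eigenvalue $b_0$ with $\operatorname{Re}b_0=1$, chosen with $\operatorname{Im}b_0\geq0$. Under Assumption 1, $\alpha I+\beta A$ is critical when $\beta>0$ and $\alpha+\beta\operatorname{Re}\mu_1=1$.

For $B$ near $B_0$, let $b$ be the eigenvalue near $b_0$. Let $w,v$ be right and left eigenvectors, smooth in $B$, with $v^\top w=1$. Define
$$\ell=\operatorname{Re}\Big(b\sum_j v_jw_j|w_j|^2\Big)\Big|_{B=B_0}. \tag{3}$$
The inequality $\ell>0$ is the limiting form, as $\varepsilon\to0$, of the supercriticality condition in [1, Theorem 3].

**Lemma 1.** If $B_0$ is critical and $B_0-I$ is diagonally semistable on components, then $\ell>0$.

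The distance $\delta$ from the threshold is defined according to two cases.

- *Real case*, $b_0=1$. Put $\delta=b-1-\varepsilon$ and $\omega=\sqrt{\varepsilon(2-b)}$.
- *Non-real case.* Let $\lambda=b-1+O(\varepsilon)$ be the root of (2) near $b_0-1$. Put $\delta=\operatorname{Re}\lambda$ and, by convention, $\omega=0$.

The critical values $\alpha^*(\varepsilon)$ and $\beta^*(\varepsilon)$ of [1] are the solutions of $\delta=0$.

## VI. Confinement of solutions, uniformly in $\varepsilon$

**Lemma 2.** Let $B_0$ be any real matrix such that $B_0-I$ is diagonally semistable on components. For each $r_1>0$ there is a neighborhood of $B_0$ such that, for all $B$ in it and all $\varepsilon\in(0,1]$, every solution of (1) satisfies $\limsup_{t\to\infty}|(x,y)|\le r_1$. In particular, all solutions tend to zero when $B=B_0$.

For the rest of this section and in Section VII, $B_0$ is critical, $\ell>0$, and $(B,\varepsilon)$ is within a sufficiently small distance $r_0$ of $(B_0,0)$. The symbol $o(1)$ denotes a quantity that tends to zero with $r_0$, uniformly in all other variables.

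**Lemma 3.** Near the origin there are odd coordinates $\zeta=(p,q,\eta,\xi)$, smooth in $(B,\varepsilon)$ including at $\varepsilon=0$, in which (1) reads
$$\begin{aligned}
&\dot p=\delta p-(2-b)q-n(\zeta),\quad \dot q=\varepsilon p &&\text{(real case)},\\
&\dot p=\lambda p-n(\zeta),\quad p\in\mathbb C,\quad q:=0 &&\text{(non-real case)},\\
&\dot\eta=\varepsilon(M\eta+O_3),\quad \dot\xi=K\xi+O_3 &&\text{(both cases)}.
\end{aligned}\tag{4}$$
The matrices $M$ and $K$ are Hurwitz at $(B_0,0)$. Moreover $n=O_3$ and $n(p,0,0,0)=\Lambda p|p|^2+O_5$, with $\operatorname{Re}\Lambda\asymp1$. The output is
$$x=\operatorname{Re}\big((p+q)w\big)+(\text{a linear function of }\eta,\xi)+O_3. \tag{5}$$

In the real case, given an amplitude $a>0$ and a rate $d>0$, set
$$X=\frac pa,\quad Z=\frac{(2-b)q}{a(\omega+d)},\quad \tau=\frac{\omega^2t}{\omega+d},\quad \kappa=\frac d{\omega+d},\quad \nu=(1-\kappa)^2. \tag{6}$$
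With a prime denoting $d/d\tau$, the first line of (4) becomes
$$\nu X'=-Z+\kappa F,\qquad Z'=X,\qquad F=\frac{\delta p-n}{ad}. \tag{7}$$
Here $\kappa\to0$ is the harmonic limit and $\kappa\to1$ is the relaxation limit. Our estimates must hold for all $\kappa\in(0,1)$.

**Lemma 4.** Let $0<X_1<X_0\le2$. There is $e_0>0$, depending only on $X_0$ and $X_1$, with the following property. Let $\kappa\in(0,1)$, and let $h$ satisfy $Xh(X)\ge X^4/8$ and $|h(X)|\le4|X|$ for $|X|\le X_0$. Consider a solution of
$$\nu X'=-Z-\kappa\big(h(X)+e(\tau)\big),\qquad Z'=X$$
on an interval starting at $\tau=0$ on which $|X|\le X_0$ and $|e|\le e_0$.

a) If $|X(0)|+|Z(0)|\le e_0$, then $|X|\le X_1$ throughout.

b) In any case, $|X|\le X_1$ after a time that depends only on $X_0$, $X_1$, $\kappa$ and a bound for $|Z(0)|$.

The same holds, with $Z=0$, for a continuous function that satisfies $X'=-(h(X)+e)$ wherever $X\ne0$.

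Applying Lemma 4 in both directions of time gives the following dichotomy.

**Lemma 5.** a) If $0<a\le r_0/4$, $\delta\le a^3$ and $|\zeta(0)|\le a^4$, then $|\zeta(t)|<2a$ for all $t\ge0$.

b) Suppose that $|\zeta(t)|\le r_0$ for all large $t$ and that $\zeta(t)\not\to0$. Then $\delta>0$ and, for all large $t$,
$$|p|+\frac{|q|}{\omega+\delta}\asymp\sqrt\delta,\qquad |\eta|+|\xi|\le C\delta^{3/2}. \tag{8}$$

## VII. Rotation and contraction

Apply the center manifold theorem (Appendix A) to (4) at $(\zeta,B,\varepsilon)=(0,B_0,0)$, treating the parameters as states. This gives an odd, locally invariant manifold $\mathcal M=\{\xi=\Xi(p,q,\eta)\}$. It retains all the slow variables, and its size is independent of $\varepsilon$.

For each parameter value, the tangent space of $\mathcal M$ at the origin is invariant under the linear part of (4). That linear part is block diagonal, and $K$ shares no eigenvalue with the other blocks. Hence $D\Xi(0)=0$, and by oddness $\Xi=O_3$.

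Let $\delta>0$, $a=\sqrt{\delta/\operatorname{Re}\Lambda}$ and $H=\eta/a^3$.

- In the real case, use (6) with $d=\delta$. Put $\chi=(\omega+\delta)/(2-b)$, so that $q=a\chi Z$.
- In the non-real case, put $X+iZ=p/a$, $\tau=t$ and $\chi=\varepsilon$.

In both cases $\chi=o(1)$, and we write $X+iZ=re^{i\theta}$. Fix $c_0>0$ so small that (8) places $(X,Z,H)$ in a compact subset of
$$\mathcal A=\{c_0<r<1/c_0,\ |H|<1/c_0\}\subset\mathcal M.$$
Substitution in (4) gives, on $\mathcal A$,
$$H'=\chi G,\qquad G=MH+g(X,Z,H),\qquad \|g\|_{C^1}\le C,\quad \partial_Hg=o(1). \tag{9}$$
In the real case, (7) holds with
$$F=X-X^3+e(X,Z,H),\qquad \|e\|_{C^1}=O(\chi+\delta)=o(1). \tag{10}$$
In the non-real case, with errors measured in $C^1(\mathcal A)$,
$$(\log r)'=\delta\big(1-r^2+O(\delta)\big),\qquad \theta'=\operatorname{Im}\lambda+O(\delta). \tag{11}$$

**Lemma 6.** There is a constant $c_*>0$ such that every solution that remains in $\mathcal A$ eventually satisfies $\theta'\ge2c_*$. Call an arc of a solution *admissible* if it lies in $\mathcal A$ and $\theta'>c_*$. On an admissible arc, the $\tau$-time between consecutive zeros of $X$ is $\asymp1$. On any subinterval free of zeros of $X$, the total variation of $(X,Z,H)$ is at most $C$.

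Admissible arcs can be parametrized by $\theta$. For two of them, let $\Delta$ denote the first minus the second at equal $\theta$, and put $\rho=\Delta\log r$.

**Lemma 7.** For each $(B,\varepsilon)$ with $\delta>0$ there is $\varsigma>0$ such that any two admissible arcs defined on $[\theta_0,\theta_1]$ satisfy
$$|\rho(\theta)|+|\Delta H(\theta)|\le Ce^{-\varsigma(\theta-\theta_0)}\big(|\rho(\theta_0)|+|\Delta H(\theta_0)|\big).$$

## VIII. Uniform and global rhythmogenesis

### A. The uniform bifurcation theorem

**Theorem 1.** Let $S$ be as in Section III, and let $B_0$ be critical with $\ell>0$. There are a ball $\mathcal U$ about the origin, a neighborhood $\mathcal B$ of $B_0$, and $\varepsilon_*>0$ such that the following hold for all $B\in\mathcal B$ and all $\varepsilon\in(0,\varepsilon_*)$.

a) If $\delta\le0$, the origin is asymptotically stable and attracts $\mathcal U$.

b) If $\delta>0$, there is an exponentially orbitally stable limit cycle $\Gamma$. The origin is hyperbolic, and its stable manifold has codimension two. Every solution that starts in $\mathcal U$ outside this manifold converges to $\Gamma$.

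c) On $\Gamma$ we have $\max|x|\asymp\sqrt\delta$. The period satisfies
$$T\asymp\frac1{\sqrt\varepsilon}+\frac\delta\varepsilon\quad\text{(real case)},\qquad \frac{2\pi}T=\operatorname{Im}\lambda+O(\delta)\quad\text{(non-real case)}.$$
If the leading eigenvector of $B_0$ has no zero entry, then every $x_j$ has exactly two zeros per period, both simple, and
$$\Pi=w/w_1+O(\delta). \tag{12}$$

No relation between $\delta$ and $\varepsilon$ is imposed. In the real case, fixing $\delta$ and letting $\varepsilon\to0$ gives relaxation oscillations of period $\asymp\delta/\varepsilon$, and (12) still holds.

### B. The global theorem

**Theorem 2.** Let $S$ be as in Section III, and let Assumptions 1 and 2 hold. Fix $\beta\in(0,1/\operatorname{Re}\mu_1)$. There are $\varepsilon_*,\delta_*>0$ such that, for every $\varepsilon\in(0,\varepsilon_*)$:

a) the origin is globally asymptotically stable for all $\alpha\le\alpha^*(\varepsilon)$;

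b) for all $\alpha\in(\alpha^*(\varepsilon),\alpha^*(\varepsilon)+\delta_*]$, the network has an almost-global rhythm, and it satisfies Theorem 1c).

The same holds with $\alpha\in(0,1)$ fixed and $\beta\ge0$ as the parameter. More generally, if $B_0$ is critical and $B_0-I$ is diagonally semistable on components, then Theorem 1 holds with $\mathcal U=\mathbb R^{2N}$.

The last statement covers all $B$ near $B_0$, so the conclusion survives small errors in the weights. For a strongly connected nonnegative network with $N\ge2$, both assumptions hold automatically.

**Example (Assumption 2 cannot be replaced by $\ell>0$).** Let $S=\tanh$ and $B_0=wv^\top$, with $w=(1,2,3)$ and $v=(12,-10,3)$. The eigenvalues of $B_0$ are $1,0,0$, and $\ell=13$. Put
$$f(s)=12\tanh s-10\tanh2s+3\tanh3s.$$
Then $f(2)>4$, $f(3)<6$, and $f'<0.85$ on $[2,3]$. So $f(s)=2s$ for some $s\in(2,3)$, and $x=y=S(sw)/2$ is an equilibrium. Its Jacobian is that of the origin with $B_0$ replaced by a matrix with eigenvalues $f'(s),0,0$. By (2) it is stable for every $\varepsilon$. It persists for all $B$ near $B_0$, so the cycle is not almost globally attracting.

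## IX. Designing almost-global rhythms

A *target* is a vector $\Pi^*\in\mathbb C^N$ with nonzero entries and $\Pi^*_1=1$. Self-loops are allowed, as in [1].

The cycle of Theorem 2 is unique and hyperbolic, and the zeros of its outputs are simple. Hence $\Pi$, $T$ and $\sigma_1$ depend continuously on $B$. This lets us cancel the error in (12) with the Poincaré–Miranda theorem.

### A. Amplitude control on a given digraph

**Theorem 3.** Let $\Pi^*$ be a real target and $\mathscr G$ a digraph. If $\mathscr G$ has a root, then for all sufficiently small $\varepsilon,\delta>0$ there is a network, using only edges of $\mathscr G$ and self-loops, that has an almost-global rhythm with
$$\sigma_j/\sigma_1=|\Pi_j^*|\ \text{ for all }j,\qquad \Pi=\Pi^*+O(\delta).$$
If $\mathscr G$ has no root, no weights on it give an asymptotically stable cycle on which all nodes oscillate.

*Proof.* Choose a directed spanning tree with root $o$. For real $w$ near $\Pi^*$ with $w_1=1$, put $A_{oo}=1$, and put $A_{jk}=w_j/w_k$ when $k$ is the parent of $j$. Set all other entries to zero. Then $Aw=w$, the other eigenvalues vanish, and Proposition 1 applies.

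Take $\alpha=1/2$ and $\beta=1/2+\varepsilon+\delta$. Theorem 2 applies for all $w$ in a fixed small cube about $\Pi^*$, and gives $\sigma_j/\sigma_1=|w_j|+O(\delta)$. For small $\delta$, the Poincaré–Miranda theorem yields $w$ with $\sigma_j/\sigma_1=|\Pi^*_j|$ for all $j$. Then $w=\Pi^*+O(\delta)$, and (12) gives the phases.

If there is no root, two components receive no edges from outside and so evolve independently. Start from a point of the cycle and advance one of them by an arbitrarily small time. Their relative shift persists forever, so the solution does not converge to the cycle. ∎

### B. Exact control of amplitudes, phases and period

**Theorem 4.** Let $T^*>0$, and let $\Pi^*$ be a target with
$$0\in\operatorname{conv}\{(\Pi_1^*)^2,\dots,(\Pi_N^*)^2\}. \tag{13}$$
There are $\varepsilon_*,\sigma_*>0$ such that, for all $\varepsilon\in(0,\varepsilon_*)$ and $\sigma\in(0,\sigma_*)$, some network (1) has an almost-global rhythm with exactly
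$$\Pi=\Pi^*,\qquad T=T^*,\qquad \sigma_1=\sigma.$$
Every target satisfies (13) after adding one node with $\Pi^*_{N+1}=i$.

*Proof.* The last claim holds because $1^2+i^2=0$.

Write $z=\Pi^*$. By (13) there is a nonnegative diagonal $D$ with $z^\top Dz=0$ and $\bar z^\top Dz=1$. Put
$$\mu=1+4\pi i/T^*,\qquad A_0=2\operatorname{Re}(\mu z\bar z^\top D).$$
Then $A_0z=\mu z$, and $A_0$ has rank two. So Assumption 1 holds. The vectors $D^{1/2}z$ and $D^{1/2}\bar z$ are orthonormal, which gives
$$DA_0+A_0^\top D=2D(z\bar z^\top+\bar zz^\top)D\preceq2D.$$
A node with $D_{jj}=0$ has a zero column, so it forms a component with a zero block. On every other component $D$ is positive. Hence Assumption 2 holds, and Theorem 2 applies near $B_0=(I+A_0)/2$, for which $b_0=1+2\pi i/T^*$.

Let $(w,\varpi)$, with $w_1=1$, range over a fixed small box about $(z,2\pi/T^*)$. Let $\delta\in[\sigma^2/C_1,C_1\sigma^2]$. Define $b$ by (2) with $\lambda=\delta+i\varpi$.

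Since $b_0\notin\mathbb R$, each row $j$ of $B_0$ has a nonzero entry $(j,k)$ with $z_k/z_j\notin\mathbb R$. Adjusting this entry and the diagonal one, we solve $(Bw)_j=bw_j$. The resulting real matrix $B$ is continuous in $(w,\varpi,\delta)$ and close to $B_0$. By Theorem 2,
$$\Pi=w+O(\delta),\qquad 2\pi/T=\varpi+O(\delta),\qquad \sigma_1\asymp\sqrt\delta.$$
Take $C_1$ large and then $\sigma$ small. Each real component of $\big((\Pi_j-z_j)_{j\geq2},\,2\pi/T-2\pi/T^*,\,\sigma_1-\sigma\big)$ then has opposite signs on the corresponding pair of faces. So this map has a zero. Take $\alpha=\beta=1/2$ and $A=2B-I$. ∎

## X. Discussion

Under Assumptions 1 and 2, the threshold found in [1] separates global rest from a single almost-global rhythm. The leading eigenvector predicts this rhythm on a window that does not shrink with $\varepsilon$.

The window is small and we have not computed its size. The rate of convergence does depend on $\varepsilon$ and $\delta$. Assumption 2 is sufficient and cannot simply be dropped, but we do not claim that it is necessary. We leave open whether the auxiliary node in Theorem 4 can be avoided, and which digraphs support arbitrary phases.

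## Appendix A. Two standard results

**Center manifold theorem** [12, Chapter 2]. Let a smooth finite-dimensional vector field have an equilibrium with no eigenvalue in the open right half-plane. For each finite $k$ there are a neighborhood of the equilibrium and a locally invariant $C^k$ graph over the center subspace, tangent to it. Every solution that stays in the neighborhood converges exponentially to a solution on the graph. The graph can be chosen invariant under an orthogonal linear symmetry of the field. We use $k=7$.

**Poincaré–Miranda theorem.** Let $f$ be a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$. If each $f_j$ is nonpositive on one of the two faces normal to the $j$th axis and nonnegative on the other, then $f$ has a zero.

## Appendix B. Proofs of the main theorems

### Proof of Theorem 1

Fix $r_0$ small enough for Lemmata 3–7. Shrink the parameter set so that $\delta\le(r_0/4)^3$. Choose $\mathcal U$ so that $|\zeta|\le(r_0/4)^4$ on it. By Lemma 5a), solutions from $\mathcal U$ satisfy $|\zeta|<r_0/2$ forever.

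*a)* For $\delta\le0$, Lemma 5a) applies with arbitrarily small $a$, which gives stability. Lemma 5b) gives convergence.

*b)* For $\delta>0$, the linear part of (4) has two eigenvalues with positive real part, and the others have negative real part. So the solutions that tend to zero form a manifold of codimension two.

Take any other solution from $\mathcal U$. It is asymptotic to a solution on $\mathcal M$. By Lemmata 5b) and 6, the latter eventually stays in a compact subset of $\mathcal A$ with $\theta'\ge2c_*$. Apply Lemma 7 to it and to its translate by $2\pi$ in $\theta$. Its successive returns to $\theta=0 \pmod{2\pi}$ form a Cauchy sequence. The limit is a fixed point of the return map $\mathcal P$, and so lies on an admissible periodic orbit $\Gamma$. By Lemma 7, every such solution converges to the same $\Gamma$.

For each $m$, solutions on $\mathcal M$ that start close enough to $\Gamma$ are admissible for $m$ turns. Lemma 7 therefore gives $\|(D\mathcal P)^m\|\le Ce^{-2\pi\varsigma m}$ at the fixed point. Transversally to $\mathcal M$, the variable $\hat\xi=\xi-\Xi$ satisfies $d\hat\xi/dt=(K+o(1))\hat\xi$. So all nontrivial Floquet multipliers lie inside the unit circle.

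*c)* The amplitude estimate follows from (5) and (8), since $p$ has modulus $ar$ at $\theta=0$. By uniqueness $\Gamma=-\Gamma$, so $x(t+T/2)=-x(t)$.

In the non-real case, (11) gives $2\pi/T=\operatorname{Im}\lambda+O(\delta)$. Evaluated at the extrema of $r$, it also gives $r=1+O(\delta)$. After a time shift, (5) yields
$$x_j/a=\operatorname{Re}(w_je^{2\pi it/T})+O(\delta)$$
in the $C^1$ norm. The claims on the zeros and on $\Pi$ follow.

In the real case, the period in $\tau$ is $\asymp1$ by Lemma 6. Hence $T\asymp(\omega+\delta)/\omega^2$, which is the stated estimate. Put $Y=X+\chi Z$. By (5),
$$x_j/a=w_jY+\delta\,\mathcal R_j(X,Z,H),\qquad \|\mathcal R_j\|_{C^1}\le C.$$
Since $\max|Y|\asymp1$, we get $\sigma_j/\sigma_1=|w_j/w_1|+O(\delta)$.

The zeros of $Y$ and of $x_j$ occur where $X=o(1)$. They thus lie in the sector $\Sigma$ defined in the proof of Lemma 6. There $|X'|\ge c$ by (15), while $Z'$ and $H'$ are bounded. So $Y'$ and $x_j'/(aw_j)$ both equal $X'(1+o(1))$.

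In each of the two passages through $\Sigma$ per period, $Y$ and $x_j$ therefore have exactly one zero. These zeros are simple and are $O(\delta)$ apart in $\tau$. The zeros of $Y$ are half a period apart. This proves (12). ∎

### Proof of Theorem 2

We begin with the last statement. Lemma 1 gives $\ell>0$, so Theorem 1 provides a ball $\mathcal U$. This ball stays fixed when $\mathcal B$ is shrunk. By Lemma 2 we can shrink $\mathcal B$ so that every solution enters $\mathcal U$.

Now fix $\beta$. Put $\alpha_0=1-\beta\operatorname{Re}\mu_1$ and $B_0=\alpha_0I+\beta A$. The statement just proved covers an interval $|\alpha-\alpha_0|\le2\delta_*$ that is independent of $\varepsilon$. For small $\varepsilon$, $\delta$ is increasing in $\alpha$ on this interval, and its zero $\alpha^*(\varepsilon)$ is within $\delta_*$ of $\alpha_0$.

It remains to treat $\alpha\le\alpha_0$. There $B-I$ is itself diagonally semistable on components. All solutions tend to zero by Lemma 2, and the origin is stable by (2). The argument for $\beta$ is the same. ∎

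## Appendix C. Proofs of the lemmata

### Proof of Lemma 1

Order the components so that $B_0$ is block lower triangular. The simple eigenvalue $b_0$ belongs to exactly one diagonal block $\mathcal C$. The vector $w$ vanishes on earlier blocks, and $v$ vanishes on later ones. So only $\mathcal C$ contributes to (3), and we may restrict everything to $\mathcal C$.

Put $L=B_0-I$. Since $b_0-1$ is imaginary, $\bar w^\top(DL+L^\top D)w=0$. Semidefiniteness then gives $\bar w^\top(DL+L^\top D)=0$, that is, $\bar w^\top DL=(b_0-1)\bar w^\top D$. Hence $v=D\bar w/(\bar w^\top Dw)$, and
$$\ell=\frac{\sum_jD_{jj}|w_j|^4}{\sum_jD_{jj}|w_j|^2}>0.\qquad∎$$

### Proof of Lemma 2

Put $u=Bx$ and $\hat u=By$. Restricted to a component $\mathcal C$ of $B_0$, these satisfy
$$\dot u=-u-\hat u+(B_0)_{\mathcal C}S(u)+e,\qquad \dot{\hat u}=\varepsilon(u-\hat u).$$
Here $e$ consists of the input from earlier components and a term bounded by $C\|B-B_0\|$. We show that $\limsup|u|$ tends to zero with $\limsup|e|$, uniformly in $\varepsilon\in(0,1]$.

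Let $\Phi(u)=\sum_jD_{jj}\int_0^{u_j}S$, which is positive definite and proper. Semistability and the boundedness of $S$ give
$$\frac{d}{dt}\Phi(u)\le-\sum_jD_{jj}S(u_j)\big(R(u_j)+\hat u_j\big)+C|e|. \tag{14}$$
So $V=\varepsilon\Phi(u)+\Phi(\hat u)$ satisfies $\dot V/\varepsilon\le-\sum_jD_{jj}W(u_j,\hat u_j)+C|e|$, where
$$\begin{aligned}
W(s,\hat s)&=S(s)R(s)+S(s)\hat s-S(\hat s)(s-\hat s)\\
&=S(\hat s)^2+S(s)R(s)+S(\hat s)R(\hat s)+S(s)R(\hat s)-S(\hat s)R(s)\\
&\ge S(\hat s)^2+\big(S(|s|)-S(|\hat s|)\big)\big(R(|s|)-R(|\hat s|)\big).
\end{aligned}$$
Both terms in the last line are nonnegative. Since $S$ and $R$ are strictly increasing, $W$ has a positive lower bound outside any neighborhood of the origin.

Fix a small cube about the origin. If $\limsup|e|$ is small enough, independently of $\varepsilon$, then $V$ eventually decreases at a definite rate outside the cube. Hence $\limsup\Phi(\hat u)\le\limsup V\le2\max_{\rm cube}\Phi$, so $\limsup|\hat u|$ is small. Treating $\hat u$ as a small input in (14) shows that $\limsup|u|$ is small too. Induction over the components gives the same for the whole vector $u$.

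Finally, (1) gives
$$\frac d{dt}(\varepsilon x_j^2+y_j^2)\le-\varepsilon(\varepsilon x_j^2+y_j^2)+\varepsilon S(u_j)^2.$$
So $\limsup|y_j|\le\limsup|u_j|$, and the first equation of (1) gives $\limsup|x_j|\le2\limsup|u_j|$. ∎

### Proof of Lemma 3

In the real case put $p=v^\top(x-y)$ and $q=v^\top y$. These satisfy (4) with $n=v^\top R(Bx)$. Let $\tilde x,\tilde y$ be the projections of $x,y$ onto $\ker v^\top$ along $w$, and let $L$ be the restriction of $B-I$ to that space. In the non-real case put $\tilde x=x$, $\tilde y=y$ and $L=B-I$.

In both cases $L$ is invertible, and
$$\dot{\tilde x}=L\tilde x-\tilde y+O_3,\qquad \dot{\tilde y}=\varepsilon(\tilde x-\tilde y).$$
We use the standard fast-slow decoupling [13]. The implicit function theorem gives $P=-L^{-1}+O(\varepsilon)$ and $Q=L^{-1}+O(\varepsilon)$ such that
$$I+PL+\varepsilon(I+P)P=0,\qquad (L+\varepsilon P)Q=I+\varepsilon QM,\qquad M:=-(I+P).$$
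Then $\eta=\tilde y+\varepsilon P\tilde x$ and $\tilde\xi=\tilde x-Q\eta$ satisfy
$$\dot\eta=\varepsilon(M\eta+O_3),\qquad \dot{\tilde\xi}=(L+\varepsilon P)\tilde\xi+O_3.$$
At $(B_0,0)$ the eigenvalues of $L$ have nonpositive real part, so $M=L^{-1}-I$ is Hurwitz.

In the real case $L$ is Hurwitz, and we take $\xi=\tilde\xi$. At $B_0$ we have $\Lambda=\gamma\ell$.

In the non-real case $L+\varepsilon P$ has the eigenvalue $\lambda$, with eigenvector $w$ by Section III. Write $\tilde\xi=\operatorname{Re}(pw)+\xi$, with $\xi$ in the complementary spectral subspace. A cubic near-identity change of $p$ removes the monomials $p^3$, $p\bar p^2$ and $\bar p^3$, because the divisors $2\lambda$, $2\bar\lambda$ and $3\bar\lambda-\lambda$ stay away from zero. At $(B_0,0)$ the remaining coefficient is
$$\Lambda=\tfrac34\gamma|b_0|^2b_0\sum_jv_jw_j|w_j|^2,$$
whose real part is $\tfrac34\gamma|b_0|^2\ell>0$. Formula (5) holds by construction. ∎

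### Proof of Lemma 4

Let $\vartheta\in(0,1)$ be small, and put $e_0=\vartheta^2$. The function
$$E=\nu X^2+Z^2+\vartheta\kappa\nu XZ$$
lies between $\frac12$ and $\frac32$ times $\nu X^2+Z^2$. Its derivative satisfies
$$\begin{aligned}
E'/\kappa&=-2X(h+e)+\vartheta\big(\nu X^2-Z^2-\kappa Z(h+e)\big)\\
&\le-\tfrac14X^4+17\vartheta X^2-\tfrac12\vartheta Z^2+5\vartheta^2\\
&\le-\tfrac18X^4-\tfrac12\vartheta Z^2+C\vartheta^2.
\end{aligned}$$
So there is an absolute constant $C_2$ such that $E'\le-\kappa\vartheta^2$ whenever $E\ge C_2\vartheta$. The set $\{E\le C_2\vartheta\}$ is therefore forward invariant. It contains the initial point in case a). In case b) it is reached within time $E(0)/(\kappa\vartheta^2)$.

On this set $|Z|\le C\sqrt\vartheta$. If $\kappa\le1/2$, then $\nu\ge1/4$, so also $|X|\le C\sqrt\vartheta\le X_1$. If $\kappa>1/2$ and $|X|\ge X_1/2$, then
$$\nu|X|'\le C\sqrt\vartheta-X_1^3/128\le-X_1^3/256.$$
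Both claims follow. For the scalar equation, use $|X|'\le e_0-|X|^3/8$. ∎

### Proof of Lemma 5

*Preliminary estimates.* In the real case, (4) gives
$$\ddot q+2\omega\dot q+\omega^2q=\varepsilon\big((\delta+2\omega)p-n\big).$$
The kernel $te^{-\omega t}$ has integral $\omega^{-2}\asymp1/\varepsilon$. The kernels $\varepsilon e^{\varepsilon Mt}$ and $e^{Kt}$ have uniformly bounded $L^1$ norms. So, on an interval starting at $0$ on which $|\zeta|\le m\le r_0$,
$$|\eta|+|\xi|\le C(|\zeta(0)|+m^3),\qquad |q|\le C\big(|\zeta(0)|+(\omega+|\delta|)m+m^3\big).$$
The same bounds hold for upper limits as $t\to\infty$, with $m=\limsup|\zeta|$ and without the initial terms.

In a), suppose there is a first time at which $|p|=a$ or $|\zeta|=2a$, and work up to that time. In b), put $a=\limsup|p|$ and work at large times. The bounds then give $\limsup|\zeta|\le2a$, so $a>0$.

In both situations $|p|\le2a$ and $|(q,\eta,\xi)|=o(1)a$. Hence $n=\Lambda p|p|^2+o(1)a^3$. Put
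$$d=|\delta|+a^2\operatorname{Re}\Lambda,\qquad s=\delta/d\in(-1,1).$$
In the real case, (7) holds with $|X|\le2$ and
$$F=sX-(1-|s|)X^3+o(1).$$
In the non-real case put $X=|p|/a$ and $Z=0$, and multiply time by $d$. Then $X'=F$ wherever $X\neq0$, with $F$ of the same form. Lemma 4 covers both cases.

Let $e_0$ be given by Lemma 4 for $(X_0,X_1)=(2,1/2)$, and put $c_1=\min(e_0/4,1/2)$. When $s\le c_1$, that lemma applies with
$$h=(1-|s|)X^3+\max(-s,0)X,$$
because the remainder is at most $2c_1+o(1)\leq e_0$.

*a)* Here $s\le Ca\le c_1$ and $|X(0)|+|Z(0)|\le Ca\le e_0$. Lemma 4a) gives $|p|\le a/2$, and then $|\zeta|<2a$. So the supposed first time does not exist.

*b)* Here $\limsup|X|=1$, and the bound on $q$ gives $|Z|\le C$ at large times. Lemma 4b) excludes $s\le c_1$. In particular $\delta>0$.

The substitution $(Z,\tau)\mapsto(-Z,-\tau)$ replaces $F$ by $-F$. So in backward time we may use Lemma 4 with $h=sX-(1-s)X^3$.

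If $s\ge0.9$, this $h$ satisfies the hypotheses with $X_0=2$. Applying Lemma 4b) backward from arbitrarily late times gives $|X|\le1/2$ at all large times, a contradiction. Hence $c_1<s<0.9$, which means $a^2\asymp\delta$. This proves the upper bounds in (8).

Since $s>c_1$, the same $h$ satisfies the hypotheses with $X_0=\sqrt{c_1/2}$. Let $e_1$ be given by Lemma 4 for $(X_0,X_0/2)$. Suppose $|X|+|Z|\le e_1$ at arbitrarily late times. Lemma 4a), applied backward from those times, shows that $|X|$ never reaches $X_0$ at large times. This contradicts $\limsup|X|=1$. So $|X|+|Z|>e_1$ eventually, which is the lower bound in (8). ∎

### Proof of Lemma 6

The non-real case follows from (9) and (11). In the real case put $\Omega=r^2\theta'=X^2-ZX'$, so that
$$\nu\Omega=\nu X^2+Z^2-\kappa ZF.$$
Let $\Sigma=\{|\cos\theta|\le c_2\}$, with $c_2$ so small that $|F|\le|Z|/2$ and $|Z|\geq c_0/2$ on $\mathcal A\cap\Sigma$. Then
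$$\theta'\le C/\nu\ \text{ on }\mathcal A,\qquad \theta'\ge c/\nu\ \text{ and }\ |X'|\ge c/\nu\ \text{ on }\mathcal A\cap\Sigma. \tag{15}$$
Differentiating, and using (9), (10) and $-ZX'=\Omega-X^2$, we find
$$\nu\Omega'=\kappa(XF-ZF')=\kappa\big(\Omega\,\partial_XF+2X^4+o(1)\big).$$
Outside $\Sigma$ we have $|X|\ge c_0c_2$. So there is a constant $c_3>0$ such that $\Omega>c_3$ in $\Sigma$, and $\Omega'>0$ wherever $\Omega=c_3$.

A solution that remains in $\mathcal A$ must enter $\Sigma$, since otherwise $Z'=X$ would make $Z$ unbounded. From then on $\Omega\ge c_3$. This gives $c_*$.

On an admissible arc, consecutive zeros of $X$ are at most $\pi/c_*$ apart. They are at least $c$ apart, because $Z$ changes by at least $2c_0$ between them and $|Z'|\le C$.

On an interval free of zeros of $X$, the variable $Z$ is monotone and $|H'|\le C$. By (15), a zero of $X'$ lies outside $\Sigma$. At such a point
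$$\nu X''=-X+\kappa(X\,\partial_Ze+\partial_He\,H')=-X+o(1),$$
so it is a strict local maximum of $|X|$. There is thus at most one in the interval, and the variation of $X$ is at most $2/c_0$. ∎

### Proof of Lemma 7

Write $\Theta=\theta'$, and use subscripts $1,2$ for the two arcs. Define
$$\|u\|=\sup_{\theta_0\le\theta\le\theta_1}e^{\varsigma(\theta-\theta_0)}|u(\theta)|,\qquad \mathcal D=\|\rho\|+\|\Delta H\|,\qquad \mathcal D_0=|\rho(\theta_0)|+|\Delta H(\theta_0)|.$$
Take $\varsigma$ to be a small constant multiple of $\min(\kappa\nu,\chi)$ in the real case, and of $\min(\delta,\chi)$ in the non-real case. We prove
$$\|\rho\|\le C\mathcal D_0+o(1)\mathcal D, \tag{16}$$
$$\|\Delta H\|\le C\mathcal D_0+C\|\rho\|+o(1)\mathcal D. \tag{17}$$
Together these give $\mathcal D\le C\mathcal D_0$, which is the lemma. Throughout, $r_1^2-r_2^2=m\rho$ with $m(\theta)\asymp1$.

*Step 1: the radius.* In the non-real case, (11) gives
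$$\frac{d\rho}{d\theta}=\frac{\delta}{\operatorname{Im}\lambda}\big(-m\rho+o(1)(|\rho|+|\Delta H|)\big),$$
and (16) follows by variation of constants.

In the real case put $f=F/r$. From (7),
$$\nu\Theta=\nu\cos^2\theta+\sin^2\theta-\kappa f\sin\theta,\qquad \frac{d\log r}{d\theta}=\cot\theta\Big(\frac1\Theta-1\Big).$$
The second identity is $Z'=X$ in polar coordinates. With $k=\kappa/(\nu\Theta_1\Theta_2)>0$, subtraction gives the exact formulas
$$\Delta\frac1\Theta=k\sin\theta\,\Delta f,\qquad \frac{d\rho}{d\theta}=k\cos\theta\,\Delta f. \tag{18}$$
They extend to $\sin\theta=0$ by continuity. By (10),
$$\Delta f=-m\rho\cos^3\theta+\Delta(e/r),\qquad |\Delta(e/r)|\le o(1)(|\rho|+|\Delta H|).$$
Put $\bar k=mk\cos^4\theta$. Then $d\rho/d\theta=-\bar k\rho+k\cos\theta\,\Delta(e/r)$.

By (15), $k\ge c\kappa\nu$ everywhere, and $k\le C\kappa\nu$ in $\Sigma$. Therefore
$$k|\cos\theta|\le C(\bar k+\kappa\nu),\qquad \mathcal I(\phi,\theta):=\int_\phi^\theta\bar k\ge c\kappa\nu(\theta-\phi-\pi).$$
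The choice of $\varsigma$ gives $e^{\varsigma(\theta-\phi)-\mathcal I}\le Ce^{-\mathcal I/2}$. Moreover
$$\int_{\theta_0}^\theta\big(\bar k(\phi)+\kappa\nu\big)e^{-\mathcal I(\phi,\theta)/2}\,d\phi\le C.$$
Variation of constants now gives (16).

*Step 2: the slow variables.* By (9),
$$\frac{d\,\Delta H}{d\theta}=\frac{\chi}{\Theta_1}(M\Delta H+\Delta g)+\chi G_2\,\Delta\frac1\Theta.$$
Let $U(\theta,\phi)=\exp\big(\chi M\int_\phi^\theta\Theta_1^{-1}\big)$. By Lemma 6 and admissibility, $|U|+|\partial_\phi U|\le Ce^{-c\chi(\theta-\phi)}$. We have
$$\Delta H(\theta)=U(\theta,\theta_0)\Delta H(\theta_0)+\chi\int_{\theta_0}^\theta U\frac{\Delta g}{\Theta_1}\,d\phi+\chi\int_{\theta_0}^\theta UG_2\,\Delta\frac1\Theta\,d\phi.$$
Since $|\Delta g|\le C|\rho|+o(1)|\Delta H|$, the first two terms satisfy (17). In the non-real case so does the third, because $|\Delta(1/\Theta)|\le C\delta(|\rho|+|\Delta H|)$.

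In the real case $k$ can be large outside $\Sigma$, so the third term needs a separate argument. Split $[\theta_0,\theta]$ into maximal intervals inside and outside $\Sigma$. There are at most a fixed number of them per turn.

- Inside $\Sigma$ we have $k\le C$. So (18) gives $|\Delta(1/\Theta)|\le C|\rho|+o(1)|\Delta H|$.
- Outside $\Sigma$, (18) gives $\Delta(1/\Theta)=\tan\phi\;d\rho/d\phi$, and we integrate by parts. On such an interval $\tan\phi$ and its derivative are bounded. By Lemma 6, $G_2$ has supremum and total variation at most $C$. So the supremum and total variation of $UG_2\tan\phi$ are at most $Ce^{-c\chi(\theta-\phi_0)}$, where $\phi_0$ is the left endpoint.

In both cases, an interval with left endpoint $\phi_0$ contributes at most
$$C\chi\,e^{-c\chi(\theta-\phi_0)}\,e^{-\varsigma(\phi_0-\theta_0)}\big(\|\rho\|+o(1)\mathcal D\big).$$
Multiply by $e^{\varsigma(\theta-\theta_0)}$ and sum over the intervals. Since $\varsigma\le c\chi/2$, the geometric sum is $O(1/\chi)$, which cancels the factor $\chi$. This proves (17). ∎
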